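# All-or-Nothing Basis Selection under Joint Row and Column Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which basis functions are selected in functional response regression when the rows and the columns of the coefficient matrix are penalized together. We assume Gaussian white noise, a sparse true model, and two working bases of comparable, growing size. For orthonormal designs and all pairs of concave penalties of comparable strength, we show that, with probability tending to one, a global minimizer selects either no false basis function or every candidate. We locate the jump. For the group lasso with a bounded true model, the dichotomy holds once both tuning parameters exceed logarithmic levels, whose sharp constants we find. For well-conditioned designs and comparable penalties, intermediate model sizes are still skipped. In the orthonormal case, it follows that selecting rows first and columns second recovers signals that the joint criterion cannot recover with any pair of concave penalties.

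**Keywords:** Functional linear regression, basis selection, overlapping group lasso, concave penalty, phase transition

## 1. Introduction

Consider a response curve $Y$ and a covariate curve $X$ with

$$Y(t)=\mu_Y(t)+\int_0^1\alpha(s,t)\{X(s)-\mu_X(s)\}\,ds+\epsilon(t),\qquad \alpha(s,t)=\sum_{k\in K}\sum_{m\in M}a_{km}\phi_k(s)\psi_m(t).\tag{1.1}$$

The finite sets $K$ and $M$ are unknown. To find them, Han and Shin proposed least squares with one group penalty on the rows of the coefficient matrix and another on its columns. For computational reasons they then selected the rows and the columns in two steps, and their theory concerns that procedure. We ask what the joint criterion itself selects, and what is lost by replacing it.

One expects false basis functions to enter gradually as the penalties are relaxed. They do not. Under white noise and an orthonormal design with about $J$ candidates in each direction, and for penalties of comparable strength, the first false basis function arrives together with all the others. This holds for the group lasso, SCAD, minimax concave, bridge and $\ell_0$ penalties alike.

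In the same setting the shortcut can be a large gain. In noise units, the joint criterion needs all true rows or all true columns to have squared norm at least of order $J$. For the two-step procedure, order $\sqrt{J\log J}$ in both directions is enough.

The convex joint penalty is an overlapping group lasso, and it has also been used in multivariate regression (An and Zhang, 2017). For overlapping group norms, Jenatton et al. (2011) described the possible zero patterns and gave consistency conditions. Qi and Li (2022) gave error bounds and conditions for support recovery. These results concern convex penalties and do not describe what is selected when recovery fails.

The closest negative result is that of Oymak et al. (2015). For noiseless measurements, they showed that combining norms does no better in order than using the best one, while a nonconvex program can be nearly optimal. In our problem nonconvex penalties do not help, and the barrier has an exact constant. For the ordinary lasso, Su et al. (2017) showed that true and false discoveries are interleaved along the path. We borrow the term "all-or-nothing" from Reeves et al. (2019), where it describes a different, information-theoretic transition. We know of no earlier dichotomy of the present kind.

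Section 2 sets up the estimators, Section 3 states the results, and Section 4 proves them. Section 5 discusses their scope.

## 2. Methodology

We observe $n$ independent copies of $(X,Y)$ and condition on the covariates. The working bases are $\{\phi_k\}_{k\le J_K}$ and $\{\psi_m\}_{m\le J_M}$, and they contain the true basis functions. Let $Z$ have entries $\zeta_k^i=\langle X_i-\bar X,\phi_k\rangle$. Put $G_0=n^{-1}ZZ^\top$, and let $\Sigma_0$ be the Gram matrix of the $\psi_m$. Both are assumed nonsingular.

Throughout, the noise is Gaussian and white on the working space:
$$(\langle\epsilon_i,\psi_m\rangle)_{m\le J_M}\sim N(0,\sigma^2\Sigma_0).$$
All quantities may depend on $n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A matrix $B$ has rows $b_k$, columns $b^m$ and submatrices $B_{S,T}$.

### 2.1. The joint criterion

Let $G$ and $\Sigma$ be $G_0$ and $\Sigma_0$ divided by their operator norms. Let $A=(a_{km})$, padded with zeros, and put
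$$\Theta=\sigma^{-1}\big(n\|G_0\|_{op}\|\Sigma_0\|_{op}\big)^{1/2}A.$$
Rescale the argument in the same way. Up to constants, the penalized integrated least squares criterion becomes

$$F(B)=\tfrac12\|G^{1/2}(B-\Theta)\Sigma^{1/2}-g\|^2+\mathrm{pen}(B),\qquad \mathrm{pen}(B)=\sum_kp(\|b_k\|)+\sum_mq(\|b^m\|),\tag{2.1}$$

where $g$ has independent $N(0,1)$ entries. The functions $p,q$ range over the class $\mathcal P$ of concave nondecreasing functions on $[0,\infty)$ that vanish at zero. A jump at zero is allowed.

Let $\widehat B$ be any global minimizer. Let $\widehat K$ and $\widehat M$ index its nonzero rows and columns, which we call *selected*. Rows outside $K$ and columns outside $M$ are *false*. We call $\widehat B$ **clean** if it selects nothing false, and **full** if it selects all $J_K$ rows and all $J_M$ columns.

As in Zhang and Zhang (2012), we measure a penalty $h\in\mathcal P$ by its threshold level
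$$\lambda(h)=\inf_{t>0}\{t/2+h(t)/t\}.$$
Put $\lambda_1=\lambda(p)$ and $\lambda_2=\lambda(q)$. Define $\bar p(t)=p(t\sqrt{J_M})/J_M$, $\bar q(t)=q(t\sqrt{J_K})/J_K$, and

$$\ell_1=\lambda(\bar p)=\frac{\lambda_1}{\sqrt{J_M}},\qquad \ell_2=\lambda(\bar q)=\frac{\lambda_2}{\sqrt{J_K}},\qquad \Lambda=\lambda(\bar p+\bar q).$$

The pair $(p,q)$ is *$\eta$-balanced* if $\min(\ell_1,\ell_2)\ge\eta\max(\ell_1,\ell_2)$. For the group lasso, $p(t)=\lambda_1t$, $q(t)=\lambda_2t$ and $\Lambda=\ell_1+\ell_2$. For two $\ell_0$ penalties, $\Lambda=(\ell_1^2+\ell_2^2)^{1/2}$.

### 2.2. The two-step procedure

The design is *orthonormal* if $G=I$ and $\Sigma=I$. In that case

$$F(B)=\tfrac12\|y-B\|^2+\mathrm{pen}(B)\tag{2.2}$$

with $y=\Theta+g$. The group lasso version of Han and Shin's procedure then selects
$$\widetilde K=\{k:\|y_k\|>\lambda_1\},\qquad \widetilde M=\{m:\|y_{\widetilde K,m}\|>\lambda_2\}.$$

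## 3. Theory

Write $J=J_M$ and $d=|K|+|M|$. We use the following conditions.

**(C1)** $J\to\infty$, $J_K/J_M\to\rho\in(0,\infty)$ and $d=o(J)$.

**(C2)** The design is orthonormal.

In every statement, $\eta\in(0,1)$ is an arbitrary fixed number.

**Theorem 1.** *Assume (C1) and (C2). With probability tending to one, the following hold simultaneously for all $p,q\in\mathcal P$ and all global minimizers.*

*(a) If $(p,q)$ is $\eta$-balanced, then $\widehat B$ is clean or full.*

*(b) If $\Lambda\le1-\eta$, then $\widehat B$ is full. If $\Lambda\ge1+\eta$ and $(p,q)$ is $\eta$-balanced, then $\widehat B$ is clean.*

*(c) For any pair, balanced or not, if a false row and a false column are both selected, then $|\widehat K|\ge(1-\eta)J_K$ or $|\widehat M|\ge(1-\eta)J_M$.*

There is no condition on the size of the signal. Part (a) includes the critical region $\Lambda\approx1$, so no refinement of a grid of balanced tuning parameters reveals an intermediate model. The statement is simultaneous, so it also covers penalties chosen from the data.

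For the group lasso, balance can be weakened to a sharp logarithmic condition.

**Theorem 2.** *Assume (C1) and (C2), with $d$ bounded. With probability tending to one, the joint group lasso is clean or full simultaneously for all*

$$\lambda_1^2\ge(1+\eta)\max(2,1/\rho)\log J,\qquad \lambda_2^2\ge(1+\eta)\max(2,\rho)\log J.\tag{3.1}$$

*The statement becomes false if $1+\eta$ is replaced by $1-\eta$ in either inequality.*

For bases of equal size, the boundary is the universal threshold $\sqrt{2\log J}$. A column penalty just above that level already prevents the gradual entry of false rows, even when the row penalty is of order $\sqrt J$.

We next drop (C2). Let $\nu\in(0,1]$ be the product of the smallest eigenvalues of $G$ and $\Sigma$.

**Theorem 3.** *Assume (C1).*

*(a) Suppose $\nu\ge\eta$. There are $c,C>0$, depending only on $\eta$ and $\rho$, such that with probability tending to one, every global minimizer for every $\eta$-balanced pair satisfies*
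$$|\widehat K|+|\widehat M|\le Cd\qquad\text{or}\qquad\min(|\widehat K|,|\widehat M|)\ge cJ.$$

*(b) If $(1-\nu)^2(d+1)\to0$, the conclusions of Theorem 1 hold simultaneously for all pairs with $\max(\ell_1,\ell_2)\le1/\eta$.*

Part (a) allows normalized B-splines of fixed degree as the response basis. For part (b), take a Gaussian $X$ of infinite rank and orthonormal $\psi_m$. Let the $\phi_k$ be the eigenfunctions of $X$, scaled to give scores of unit variance. Then $1-\nu=O_p(\sqrt{J_K/n})$, so $(d+1)J=o(n)$ suffices.

Finally, let $K,M$ be nonempty, and put $a_1=\min_{k\in K}\|\theta_k\|$ and $a_2=\min_{m\in M}\|\theta^m\|$.

**Corollary 4.** *Assume (C1) and (C2).*

*(a) If $a_1/\sqrt{J_M}+a_2/\sqrt{J_K}\le1-\eta$, then with probability tending to one, no global minimizer for any $p,q\in\mathcal P$ has $(\widehat K,\widehat M)=(K,M)$.*

*(b) For fixed $x,z>0$ with $x+z>1$, there is a signal with $a_1=x\sqrt{J_M}$ and $a_2=z\sqrt{J_K}$ for which a joint group lasso recovers $(K,M)$ with probability tending to one.*

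*(c) There is an absolute constant $C$ such that the suitably tuned two-step procedure recovers $(K,M)$ with probability tending to one whenever*
$$a_1^2\ge C\sqrt{J\log J},\qquad a_2^2\ge C\big(\sqrt{|K|\log J}+\log J\big).$$

Part (c) is the standard chi-square thresholding bound (see Butucea et al., 2023) and is included for comparison. As an example, let $G_0=I$, $\Sigma_0=I$ and $J_K=J_M=\lfloor n/2\rfloor$. Fix $\sigma$ and the true coefficients, with
$$\min_{k\in K}\|a_k\|+\min_{m\in M}\|a^m\|<\sigma/\sqrt2$$
and both minima positive. Then the two-step procedure is selection consistent, while the joint criterion fails for every pair in $\mathcal P$.

## 4. Proofs

### 4.1. Preliminaries

Each $h\in\mathcal P$ is subadditive, and $h(t)/t$ is nonincreasing. We need three facts:

$$\lambda(h_1+h_2)\le\lambda(h_1)+\lambda(h_2),\qquad h(t)\le\lambda(h)t+2\lambda(h)^2,\tag{4.1}$$

$$h(t)\le P+ut^2/2\ \text{ for all }t\quad\Longrightarrow\quad\lambda(h)^2\le2P(1+u).\tag{4.2}$$

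For the first, evaluate at the larger of two near-minimizers in the definition of $\lambda$. For the second, suppose $t_0/2+h(t_0)/t_0\le\lambda'$. Then $t_0\le2\lambda'$ and $h(t)\le\lambda'\max(t,t_0)$, and we let $\lambda'\downarrow\lambda(h)$. For the third, minimize $(1+u)t/2+P/t$.

Deleting a row cannot increase a column penalty. So, for any $y$, a selected row of norm $t$ in a minimizer of (2.2) satisfies $t\|y_{k,\widehat M}\|\ge t^2/2+p(t)$. Columns are symmetric, and hence

$$\|y_{k,\widehat M}\|\ge\lambda_1\quad(k\in\widehat K),\qquad \|y_{\widehat K,m}\|\ge\lambda_2\quad(m\in\widehat M).\tag{4.3}$$

For a matrix $e$, put $w_{km}=e_{km}^2$ and $W(S,T)=\|e_{S,T}\|^2$. Write $\operatorname{ave}$ for an average over all indices. Call a sequence of matrices $e$ *flat* if it and its transpose have the following properties.

- **(F1)** $\max_k|\operatorname{ave}_mw_{km}-1|\to0$.
- **(F2)** $\max_{S,T}\big|W(S,T)-|S||T|\big|=o(J^2)$.
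- **(F3)** For any sequences of rows $k$ and vectors $x\in[0,1]^{J_M}$, we have $\operatorname{ave}_mw_{km}x_m\to0$ if and only if $\operatorname{ave}_mx_m\to0$.

Let $L(a,b)=\log\{J_KJ_M\binom{J_K}{a}\binom{J_M}{b}\}$. Let $\mathcal E_n$ be the event on which

$$\Big|\|g_{S,T}\|-\sqrt{|S||T|}\Big|\le3\sqrt{L(|S|,|T|)}\quad\text{for all nonempty }S,T,\tag{4.4}$$

and the empirical distribution function of every row and column of $g$ is uniformly within $J^{-1/4}$ of the standard normal one.

**Lemma 5.** *Under (C1), $P(\mathcal E_n)\to1$. If $g\in\mathcal E_n$ and $\|e-g\|_{op}=o(\sqrt J)$, then $e$ is flat along every subsequence.*

*Proof.* The norm $\|g_{S,T}\|$ is 1-Lipschitz in $g$, and its mean is within 1 of $\sqrt{|S||T|}$. By Gaussian concentration, (4.4) fails for a given pair with probability at most $2\exp(-2L)$. These probabilities sum to at most $2/(J_KJ_M)$. The Dvoretzky–Kiefer–Wolfowitz inequality handles the distribution functions.

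First take $e=g$. Then (F1) and (F2) follow from $L(1,J_M)=O(\log J)$ and $L=O(J)$.

If $\operatorname{ave}x_m\to0$, the set $T=\{m:x_m>\varepsilon\}$ has size $o(J)$. By (4.4), $W(k,T)=o(J)$, so $\operatorname{ave}w_{km}x_m\le\varepsilon+o(1)$. Conversely, at most a fraction $\varepsilon+o(1)$ of the entries in a row have modulus below $\varepsilon$. Thus $\operatorname{ave}w_{km}x_m\ge\varepsilon^2(\operatorname{ave}x_m-\varepsilon-o(1))$. This proves (F3).

For general $e$, Cauchy–Schwarz gives $\max_k\operatorname{ave}_m|e_{km}^2-g_{km}^2|\to0$, and likewise for columns. This preserves all three properties. ∎

### 4.2. Proof of Theorem 1

Take any deterministic sequence $y=\Theta+e$ with $e$ flat, any penalties, and any minimizers of (2.2). By Lemma 5, it suffices to show that no assertion can fail along a subsequence. We pass to subsequences without comment.

**Step 1: labels.** We use quadratic majorization, as in Geman and Reynolds (1992) and Fan and Li (2001). Put $r_k=\|b_k\|/\sqrt{J_M}$ and $c_m=\|b^m\|/\sqrt{J_K}$. Then $\widehat B$ maximizes
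$$\Gamma(B)=\operatorname{ave}_{k,m}\big(y_{km}b_{km}-b_{km}^2/2\big)-\operatorname{ave}_k\bar p(r_k)-\operatorname{ave}_m\bar q(c_m).$$

A *row label* is either the null label $(\infty,0)$ or a pair $(u,P)\in[0,\infty)^2$ with $\bar p(t)\le P+ut^2/2$ for all $t\ge0$. For $r>0$, the *tangent label* is
$$u=\bar p'(r)/r,\qquad P=\bar p(r)-r\bar p'(r)/2,$$
where $\bar p'$ is the right derivative. By concavity it is a label, with equality at $t=r$. Column labels $(v,Q)$ are defined in the same way from $\bar q$.

Given labels for all rows and columns, put
$$f_{km}=\frac1{1+u_k+v_m},\qquad V=\tfrac12\operatorname{ave}_{k,m}y_{km}^2f_{km}-\operatorname{ave}_kP_k-\operatorname{ave}_mQ_m.$$
Replace the penalties in $\Gamma$ by their quadratic majorants, and constrain rows and columns with null labels to vanish. The resulting function has maximum $V$, attained only at $b_{km}=y_{km}f_{km}$. Hence $V\le\Gamma(\widehat B)$ for every labelling.

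From now on, give the selected rows and columns of $\widehat B$ their tangent labels and give the others null labels. The majorants are then exact at $\widehat B$. So this labelling maximizes $V$, and

$$\hat b_{km}=y_{km}f_{km}.\tag{4.5}$$

Let $f_*=\max\{f_{km}:(k,m)\notin K\times M\}\le1$. If $\widehat B$ is not clean, then $f_*>0$. All errors below are measured relative to $f_*$, however small it is, and are uniform in the indices.

Changing one false label to the null label cannot increase $V$. Therefore

$$P_k\le\tfrac12\operatorname{ave}_mw_{km}f_{km}\quad(k\notin K),\qquad Q_m\le\tfrac12\operatorname{ave}_kw_{km}f_{km}\quad(m\notin M).\tag{4.6}$$

By (F1), these $P_k$ and $Q_m$ are at most $f_*$ for large $n$.

**Step 2: copying labels.** Let $\mathbb A$ denote an average over false indices. For false $i,j$, put
$$\Phi_{ij}=f_{ij}/2-P_i-Q_j,\qquad\bar\Phi=\mathbb A_{i,j}\Phi_{ij}.$$
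Let $V_0$ collect the terms of $V$ that involve only true indices. We claim that

$$V=V_0+\bar\Phi+o(f_*).\tag{4.7}$$

Entries with exactly one true index contribute $o(f_*)$, by (F1) and $d=o(J)$. For entries with two false indices, write
$$f_{ij}=\iint 1\{u_i\le x\}\,1\{v_j\le z\}\,\frac{2\,dx\,dz}{(1+x+z)^3}.$$
We may restrict the integral to $x\ge\min_{i\notin K}u_i$ and $z\ge\min_{j\notin M}v_j$. This region has mass at most $f_*$. Applying (F2) under the integral gives $\mathbb A_{i,j}(w_{ij}-1)f_{ij}=o(f_*)$, which proves (4.7).

Giving all false rows and columns null labels yields the value $V_0$. Giving all false rows the label of a false row $i$, and all false columns the label of a false column $j$, yields $V_0+\Phi_{ij}+o(f_*)$. By maximality, $\bar\Phi\ge-o(f_*)$ and $\max\Phi_{ij}\le\bar\Phi+o(f_*)$. Since $\Phi_{ij}-\bar\Phi$ has average zero, we obtain

$$\bar\Phi\ge-o(f_*),\qquad \mathbb A_{i,j}|\Phi_{ij}-\bar\Phi|=o(f_*).\tag{4.8}$$

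**Step 3: the effect of one omitted row.** Suppose $f_*>0$ and some row $k$, true or false, is not selected. We show that

$$\bar\Phi=o(f_*),\qquad\mathbb A_jQ_j=o(f_*).\tag{4.9}$$

By (4.8), there is a false $i$ with $\mathbb A_j|\Phi_{ij}-\bar\Phi|=o(f_*)$. The summands are $O(f_*)$, so (F3) gives $\mathbb A_jw_{kj}|\Phi_{ij}-\bar\Phi|=o(f_*)$.

Giving row $k$ the label of row $i$ cannot increase $V$. Drop the nonnegative terms from true columns and use (F1) to get
$$0\ge\tfrac12\operatorname{ave}_my_{km}^2f_{im}-P_i\ge\mathbb A_jw_{kj}(\Phi_{ij}+Q_j)-o(f_*)=\bar\Phi+\mathbb A_jw_{kj}Q_j-o(f_*).$$
By (4.8), both $\bar\Phi$ and $\mathbb A_jw_{kj}Q_j$ are $o(f_*)$. Now (F3) gives (4.9). An omitted column gives the same conclusion with $P$ in place of $Q$.

**Step 4: if $\Lambda\le1-\eta$, then $\widehat B$ is full.** Let $h=\bar p+\bar q$. Choose $t_0>0$ with $t_0/2+h(t_0)/t_0\le1-\eta/2$, and put $t=\max(t_0,\eta f_*/2)$. Then $t/2+h(t)/t\le1-\eta/4$.

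Give all false rows and columns the labels $(u,P)$ and $(v,Q)$ tangent at $t$. Put $\vartheta=W(K^c,M^c)/(J_KJ_M)$, which tends to 1. For large $n$, the value of this labelling exceeds $V_0$ by at least
$$\frac{\vartheta}{2(1+u+v)}-P-Q\ \ge\ \sqrt\vartheta\,t-t^2/2-h(t)\ \ge\ \eta t/5.$$
By (4.7), $f_*>0$ and $\bar\Phi\ge(\eta^2/10-o(1))f_*$. Step 3 shows that no row or column is omitted.

**Step 5: if $\ell_1,\ell_2\ge\varepsilon$ for a fixed $\varepsilon>0$, then $\widehat B$ is clean or full.** By (4.2),

$$f_{km}\le2\varepsilon^{-2}\min(P_k,Q_m).\tag{4.10}$$

This also holds for null labels. Suppose $f_*>0$ and $\mathbb A_jQ_j=o(f_*)$. By (4.6), (4.10) and (F3),
$$\max_{k\notin K}P_k\le\varepsilon^{-2}\max_k\mathbb A_jw_{kj}Q_j+f_*\max_k\frac{W(k,M)}{J_M}=o(f_*).$$
The same argument for columns now gives $\max_{m\notin M}Q_m=o(f_*)$. Then (4.10) gives $f_*=o(f_*)$, a contradiction.

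Thus (4.9) is impossible when $\widehat B$ is not clean, and so every row is selected. By symmetry, so is every column.

**Step 6: conclusion.** Let the pair be $\eta$-balanced. If $\max(\ell_1,\ell_2)\le1/3$, then $\Lambda\le2/3$ by (4.1), and Step 4 applies. Otherwise Step 5 applies with $\varepsilon=\eta/3$. This proves (a).

The first half of (b) is Step 4. For the second, $\Lambda\ge1+\eta$ and balance give $\ell_1,\ell_2\ge\eta/2$. Applying (4.2) to $\bar p+\bar q$ gives $f_{ij}/2\le\Lambda^{-2}(P_i+Q_j)$. Hence
$$-o(f_*)\le\bar\Phi\le-(1-\Lambda^{-2})\,\mathbb A_jQ_j.$$
So $\mathbb A_jQ_j=o(f_*)$, which Step 5 excludes unless $\widehat B$ is clean.

Suppose (c) fails. Steps 4 and 5 give $\liminf\Lambda\ge1$ and $\min(\ell_1,\ell_2)\to0$. By symmetry assume $\ell_2\to0$, so that $\liminf\ell_1\ge1$ by (4.1). A selected false row $k$ has $W(k,\widehat M)\ge\ell_1^2J_M$ by (4.3). Therefore (F1) and (F3) give

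$$\ell_1\to1,\qquad|\widehat M^c|=o(J).\tag{4.11}$$

This contradicts the failure of (c). ∎

### 4.3. Proof of Theorem 2

Here $e=g$. Put $R_k=\|g_k\|^2$. We add to $\mathcal E_n$ the bounds

$$\max_mW(K,m)\le(2+o(1))\log J,\quad \min_kR_k\ge J-(2+o(1))\sqrt{J\log J},\quad \sum_k(R_k-J)^2\le3J_KJ,\tag{4.12}$$

and their analogues for $g^\top$. They hold with probability tending to one. The third follows from Chebyshev's inequality. The first two follow from the bounds of Laurent and Massart (2000):

$$P(\chi_N^2\ge N+2\sqrt{Nx}+2x)\le\exp(-x),\qquad P(\chi_N^2\le N-2\sqrt{Nx})\le\exp(-x).\tag{4.13}$$

For the group lasso, (4.3) has a converse:

$$\|y_{k,\widehat M}\|\le\lambda_1\quad(k\notin\widehat K),\qquad\|y_{\widehat K,m}\|\le\lambda_2\quad(m\notin\widehat M).\tag{4.14}$$

Indeed, inserting $t\,y_{k,\widehat M}$ into an omitted row changes the column penalties by only $O(t^2)$ as $t\to0$.

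Suppose that (3.1) holds and $\widehat B$ is neither clean nor full along a subsequence. As in Step 6, we may assume $\ell_2\to0$ and $\liminf\ell_1\ge1$. If no false row were selected, a selected false column would have $W(K,m)\ge\lambda_2^2$, contrary to (4.12). So a false row is selected, and (4.11) holds.

The tangent labels have $u_k=\lambda_1/\|\hat b_k\|$ and $v_m=\lambda_2/\|\hat b^m\|$. On $\widehat K\times\widehat M$, put $\tau_{km}=(1+v_m)f_{km}\in(0,1)$, which increases with $v_m$. By (4.5),

$$\sum_{m\in\widehat M}y_{km}^2(1-\tau_{km})^2=\lambda_1^2,\qquad\sum_{k\in\widehat K}y_{km}^2\tau_{km}^2\ge\lambda_2^2.\tag{4.15}$$

Fix a small $\varepsilon>0$. Let $T$ consist of the $\lceil\delta J\rceil$ selected false columns with the smallest $v_m$, and let $T'$ contain the other selected false columns. By (4.4) and (4.11), we can fix $\delta>0$ so small that $W(k,T')\ge(1-\varepsilon)J$ for all $k$ and large $n$.

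For $k\in\widehat K\setminus K$, put $\tau_k=\max_{m\in T}\tau_{km}$. Since $\tau_{km}\ge\tau_k$ on $T'$, the first relation in (4.15) gives
$$\tau_k(2-\tau_k)(1-\varepsilon)J\le R_k-\lambda_1^2.$$
The right side is uniformly $o(J)$. Hence $\max\tau_k\to0$ and, with $D=(J-\lambda_1^2)_+$,
$$\tau_k\le(1+o(1))\frac{D+|R_k-J|}{2(1-\varepsilon)J}.$$

Average the second relation in (4.15) over $T$. Since $W(K,T)=O(J)$,

$$\lambda_2^2\le O(1)+\sum_{k\in\widehat K\setminus K}\tau_k^2\,\frac{W(k,T)}{|T|}.\tag{4.16}$$

The weights $W(k,T)/|T|$ are at most $2/\delta$, and their sum over all rows is $(1+o(1))J_K$. Minkowski's inequality and (4.12) therefore give
$$\lambda_2\le O(1)+(1+o(1))\frac{D\sqrt{J_K}}{2(1-\varepsilon)J}.$$
Choose $\varepsilon$ with $(1-\varepsilon)^2(1+\eta)>1$. Since $\lambda_2^2\ge(1+\eta)\rho\log J$, we get $D\ge(2+2c)\sqrt{J\log J}$ for some fixed $c>0$. By (4.12),

$$\min_kR_k\ge\lambda_1^2+c\sqrt{J\log J}.\tag{4.17}$$

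It remains to control the set $U$ of omitted false columns. From (4.16) and $\max\tau_k\to0$, we have $\lambda_2^2=o(|\widehat K|)$, and in particular $\log J=o(|\widehat K|)$. If $U$ is nonempty, (4.14) gives $W(\widehat K,U)=o(|\widehat K||U|)$. Then (4.4) implies
$$|\widehat K||U|=O\{(|\widehat K|+|U|)\log J\},$$
so $|U|=O(\log J)$.

By (4.4) again, $W(k,U\cup M)=O(\log^2J)$ uniformly in $k$. Together with (4.17), this gives $\|y_{k,\widehat M}\|>\lambda_1$ for every $k$. So every row is selected. Every column then has $\|y_{\widehat K,m}\|^2\ge(1-o(1))J_K>\lambda_2^2$ and is selected too. Thus $\widehat B$ is full, a contradiction.

*Sharpness.* By symmetry it suffices to treat $\lambda_2$. The claims below hold with probability tending to one.

If $\rho\le2$, take $\lambda_2^2=2(1-\eta)\log J$, $\lambda_1=2\sqrt J$, $K=M=\{1\}$ and $\theta_{11}=J$. The subgradient condition gives $|y_{11}-\hat b_{11}|\le\lambda_1+\lambda_2$, so row 1 is selected. By (4.3), no false row is selected. Some false column has $|g_{1m}|>\lambda_2$, and it is selected by (4.14).

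If $\rho>2$, take $K=M=\emptyset$ and
$$\lambda_2^2=(1-\eta)\rho\log J,\qquad\lambda_1=\sqrt J-\sqrt{(1-\eta/2)\log J}.$$
Then $\|g\|=\sqrt{J_KJ}+O_p(1)>\lambda_1\sqrt{J_K}+\lambda_2\sqrt J$. By Cauchy–Schwarz, $F(tg)<F(0)$ for small $t>0$, so $\widehat B$ is not clean. Cramér's moderate deviation theorem and independence of the rows give
$$\min_k\|g_k\|=\sqrt J-(1+o_p(1))\sqrt{\log J}<\lambda_1.$$
By (4.3), $\widehat B$ is not full. ∎

### 4.4. Proof of Theorem 3

Put $\xi=G^{1/2}g\Sigma^{1/2}$, $\Delta=\widehat B-\Theta$ and $\lambda_*=\max(\lambda_1,\lambda_2)$. The entries of $\xi$ have variance at most 1, and $g\mapsto\xi$ is a contraction. So we may add to $\mathcal E_n$ the upper bound in (4.4) for $\xi$. We also add the standard bound $\|g\|_{op}\le2(\sqrt{J_K}+\sqrt{J_M})$.

The map $B\mapsto B-GB\Sigma$ has spectrum in $[0,1-\nu]$. Adding half of its quadratic form at $B-\widehat B$ to $F$ leaves $\widehat B$ a global minimizer. This is the surrogate of Daubechies et al. (2004). Expanding it shows that $\widehat B$ minimizes (2.2) with

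$$y=\Theta+e,\qquad e=\xi+\Delta-G\Delta\Sigma.\tag{4.18}$$

**(a)** The constants $c_i,C_i>0$ below depend only on $\eta$ and $\rho$. Let $S=\widehat K\cup K$, $T=\widehat M\cup M$ and $N=|S|+|T|$. Suppose $\min(|\widehat K|,|\widehat M|)<cJ$. Then $|S||T|\le(cJ+d)N$, so for large $n$,
$$\|\xi_{S,T}\|^2\le3cJN.$$

The matrix $\Delta$ is supported on $S\times T$. Apply subadditivity and (4.1) to the true rows and columns to obtain
$$0\le F(\Theta)-F(\widehat B)\le\big(\|\xi_{S,T}\|+\lambda_*\sqrt{2d}\big)\|\Delta\|+2d\lambda_*^2-\tfrac\nu2\|\Delta\|^2.$$
Hence both $\|\Delta\|^2$ and $F(\Theta)-F(\widehat B)$ are at most $C_1(cJN+d\lambda_*^2)$.

On the other hand, $\nu\|g\|^2\le\|\xi\|^2\le\|g\|^2$, so
$$F(\Theta)-F(\Theta+\xi)\ge\tfrac12\|\xi\|^2-\mathrm{pen}(\xi)\ge c_1J^2-C_2\big(\lambda_*J^{3/2}+\lambda_*^2J\big).$$
Since $F(\widehat B)\le F(\Theta+\xi)$ and $N=O(J)$, taking $c$ small forces $\lambda_*^2\ge c_2J$.

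Now square (4.3) and sum over the $N-d$ selected false rows and columns. By balance and (4.18),
$$c_3\lambda_*^2(N-d)\le2\|e_{S,T}\|^2\le4\|\xi_{S,T}\|^2+4\|\Delta\|^2\le C_3(cJN+d\lambda_*^2).$$
If also $c\le c_2c_3/(2C_3)$, this gives $N\le Cd$.

**(b)** Put $\delta=1-\nu$. By (4.18),
$$\|e-g\|_{op}\le2\delta\big(\|g\|_{op}+\|\Delta\|_{op}\big).$$
Identity (4.5) holds for every $y$. Moreover,
$$f_{km}=\int_0^\infty\exp(-x)\exp(-xu_k)\exp(-xv_m)\,dx,$$
so the entrywise product satisfies $\|e\circ f\|_{op}\le\|e\|_{op}$.

Let $E$ equal $y-\widehat B$ on $K\times M$ and zero elsewhere. Then $\Delta=e\circ f$ off $K\times M$, and $\Delta=e-E$ on it. Thus $\|\Delta\|_{op}\le3\|e\|_{op}+\|E\|$.

Comparing $\widehat B$ with $\widehat B+E$ in (2.2) gives
$$\tfrac12\|E\|^2\le\mathrm{pen}(E)\le\lambda_*\sqrt{2d}\,\|E\|+2d\lambda_*^2.$$
Since $\lambda_*=O(\sqrt J)$, we have $\|E\|=O(\sqrt{dJ})$. Combining these bounds,
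$$(1-6\delta)\|e-g\|_{op}=O\big(\delta\sqrt{(d+1)J}\big)=o(\sqrt J).$$
By Lemma 5, $e$ is flat. The argument of Section 4.2 is deterministic and therefore applies. ∎

### 4.5. Proof of Corollary 4

**(a)** A minimizer with the correct support is not full. Theorem 1(b) and (4.1) give $\ell_1+\ell_2\ge\Lambda>1-\eta/2$. By (4.3) and (4.4), $\lambda_i\le a_i+o(\sqrt J)$ for $i=1,2$. These bounds contradict the hypothesis.

**(b)** Take $K=M=\{1,2\}$ with
$$\theta_{11}=J,\qquad\theta_{21}=x\sqrt{J_M},\qquad\theta_{12}=z\sqrt{J_K},\qquad\theta_{22}=0.$$
Fix $\ell_1\in(0,x)$ and $\ell_2\in(0,z)$ with $\ell_1+\ell_2>1$. The joint group lasso is clean by Theorem 1(b). Since $|y_{11}|>\lambda_1+\lambda_2$, it selects row 1 and column 1. Then (4.14) forces row 2 and column 2 to be selected.

**(c)** Put $x=2\log J$ and $t_N=N+2\sqrt{Nx}+2x$. Use $\lambda_1^2=t_J$ and $\lambda_2^2=t_{|\widetilde K|}$. For $z\sim N(0,I_N)$ and fixed $\theta$, (4.13) and the normal tail bound show that
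$$\|z\|^2\le t_N,\qquad\|\theta+z\|^2\ge\tfrac12\|\theta\|^2-4x+N-2\sqrt{Nx}$$
outside an event of probability $3J^{-2}$. The second bound exceeds $t_N$ when $\|\theta\|^2>8\sqrt{Nx}+12x$. Apply this to all rows with $N=J$, and to all columns restricted to $K$ with $N=|K|$. A union bound completes the proof. ∎

## 5. Discussion

The jump comes from a mismatch of scales. Fitting an $a\times b$ block of noise gains an amount of order $ab$, while the penalty is about $a\,p(\sqrt b)+b\,q(\sqrt a)$. Each false row therefore makes the false columns more attractive, and conversely. The two-step procedure avoids this feedback because it fixes the rows before it examines the columns.

Our results concern global minimizers with one penalty function for all rows and one for all columns. They do not cover local minima of nonconvex criteria or adaptive weights. They also do not cover noise with rapidly decaying eigenvalues or covariate scores with unbounded condition number. For B-spline response bases we prove a gap in the model size, and we do not know whether the large models must be exactly full.

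## Selected references

AN, B. and ZHANG, B. (2017). Simultaneous selection of predictors and responses for high dimensional multivariate linear regression. *Statistics & Probability Letters*, **127** 173–177.

BUTUCEA, C., MAMMEN, E., NDAOUD, M. and TSYBAKOV, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *The Annals of Statistics*, **51**. arXiv:2112.15042.

DAUBECHIES, I., DEFRISE, M. and DE MOL, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Communications on Pure and Applied Mathematics*, **57** 1413–1457.

FAN, J. and LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96** 1348–1360.

GEMAN, D. and REYNOLDS, G. (1992). Constrained restoration and the recovery of discontinuities. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **14** 367–383.

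HAN, K. and SHIN, H. Functional linear regression for functional response via sparse basis selection. Manuscript.

JENATTON, R., AUDIBERT, J.-Y. and BACH, F. (2011). Structured variable selection with sparsity-inducing norms. *Journal of Machine Learning Research*, **12** 2777–2824.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, **28** 1302–1338.

OYMAK, S., JALALI, A., FAZEL, M., ELDAR, Y. C. and HASSIBI, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, **61** 2886–2908.

QI, M. and LI, T. (2022). The non-overlapping statistical approximation to overlapping group lasso. arXiv:2211.09221.

REEVES, G., XU, J. and ZADIK, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

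SU, W., BOGDAN, M. and CANDÈS, E. (2017). False discoveries occur early on the lasso path. *The Annals of Statistics*, **45** 2133–2150.

ZHANG, C.-H. and ZHANG, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, **27** 576–593.
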